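\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{result}{Main Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\FPA}{\textnormal{\texttt{FixedPriceAuction}}}
\newcommand{\Ceil}{\textnormal{\texttt{Ceilings}}}
\newcommand{\Mech}{\textnormal{\texttt{LayeredMechanism}}}
\newcommand{\Final}{\textnormal{\texttt{FinalMechanism}}}

\title{Truthful Combinatorial Auctions Below $\log\log m$\\ for XOS Bidders with Substitutable Envelopes}
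\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assadi and Singla~[FOCS'19] gave a universally truthful $O((\log\log m)^3)$-approximation for combinatorial auctions with $m$ items and submodular or XOS bidders. After two improvements, the ratio stands at $O(\log\log m)$, due to Rubinstein and Singla (2026).

We replace $m$ in this bound by a parameter $t\le m$ that measures how far the bidders are from gross substitutes. A \emph{$t$-envelope} of a valuation is a substitutable choice rule that always contains a demanded bundle and overspends by a factor of at most $t$. Given $t$, and value, demand and envelope queries to XOS bidders, our universally truthful mechanism achieves an $O(\log\log t+\log^* m)$-approximation in expectation.

Every XOS valuation has an $m$-envelope computable from value queries, so for unrestricted bidders we match the known ratio. For several standard classes we obtain much better ones. In particular, we get a polynomial-time $O(\log^* m)$-approximation for budget-additive bidders. We also get an $O(\log\log k+\log^* m)$-approximation when each valuation is given as a maximum of $k$ budget-additive or gross substitutes valuations.
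\end{abstract}

\section{Introduction}\label{sec:intro}

A combinatorial auction divides $m$ items among $n$ bidders, where bidder $i$ values a bundle $S$ at $v_i(S)$. The seller wants an allocation $(A_1,\ldots,A_n)$ of large \emph{welfare} $\sum_i v_i(A_i)$ and faces two constraints. The mechanism may make only polynomially many queries to the valuations, and it must be \emph{truthful}, meaning that honest answers are a dominant strategy. A randomized mechanism is \emph{universally truthful} if this holds for every outcome of its coins.

Either constraint is manageable alone. The VCG mechanism is truthful and optimal, and for gross substitutes valuations it is also efficient (see~\cite{PL17}). For submodular and XOS valuations there are efficient constant-factor algorithms that ignore incentives~\cite{LLN06,Fei09}. But VCG needs an exact optimum, and this is out of reach already for \emph{budget-additive} valuations $v(S)=\min\{B,\sum_{j\in S}a_j\}$, where welfare maximization is APX-hard~\cite{CG10}.

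For XOS bidders with value and demand queries, the ratio of truthful mechanisms went from $O(\sqrt m)$~\cite{DNS05} to $O(\log^2m)$~\cite{DNS06}, $O(\log m\log\log m)$~\cite{Dob07}, $O(\log m)$~\cite{KV12} and $O(\sqrt{\log m})$~\cite{Dob16}. Assadi and Singla~\cite{AS19} then reached $O((\log\log m)^3)$ by learning a price for each item. Assadi, Kesselheim and Singla~\cite{AKS21} improved this to $O((\log\log m)^2)$, and Rubinstein and Singla~\cite{RS26} to $O(\log\log m)$. Both~\cite{Dob16} and~\cite{AS19} single out budget-additive bidders as a case where their mechanisms run in polynomial time without oracles. To our knowledge, no published ratio for an arbitrary number of such bidders is better than the general one.

The last three mechanisms search through $\Theta(\log m)$ candidate prices per item, which takes $\Theta(\log\log m)$ rounds. This suggests the following question.
\begin{quote}
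\emph{Which property of the valuations makes the price range so wide, and can a truthful mechanism narrow the range before it starts to search?}
\end{quote}

\paragraph{Our Result.}
We show that the range is governed by the failure of substitutability. Suppose a bidder is shown some priced items and is asked for a shortlist. The shortlist must contain a bundle that she demands. An item that she rejects must stay rejected when more items are shown, and withdrawing it must not change the shortlist. Finally, the shortlist may cost at most $t$ times its value. We call such a rule a \emph{$t$-envelope} (Definition~\ref{def:envelope}).

\begin{mdframed}
\begin{result}
For XOS bidders that have $t$-envelopes, where $t$ is known, there is a universally truthful mechanism with approximation ratio $O(\log\log t+\log^*m)$ in expectation. It makes at most $n$ demand queries and polynomially many value and envelope queries.
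\end{result}
\end{mdframed}

Section~\ref{sec:envelopes} constructs envelopes and derives the following ratios.

\begin{center}\small
\begin{tabular}{lll}
\hline
Valuations & Access & Ratio\\
\hline
budget-additive & explicit & $O(\log^*m)$\\
maximum of $k$ budget-additive or & pieces given explicitly & $O(\log\log k+\log^*m)$\\
\quad gross substitutes valuations & \quad or by value queries & \\
XOS, concave in each of $d$ categories & description, demand queries & $O(\log\log d+\log^*m)$\\
XOS with $k$ clauses & value and demand queries & $O(\log\log k)$\\
all XOS & value and demand queries & $O(\log\log m)$\\
\hline
\end{tabular}
\end{center}

By the last row, our theorem contains the ratio of~\cite{AS19} and the offline ratio of~\cite{RS26}, in the same query model. We do not improve on~\cite{RS26} in the worst case over all XOS or all submodular valuations. The improvement is for classes with $t=2^{(\log m)^{o(1)}}$, where the ratio is $o(\log\log m)$. For bounded $t$ it is $O(\log^*m)$.

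\paragraph{Our Techniques.}
For each item we look for a \emph{ceiling}: a price above which a fresh group of bidders will, with constant probability, not buy it. If the ceilings sum to about $t\cdot\OPT$, only $O(\log t)$ prices per item need to be searched. Values for single items give ceilings, but these can sum to $m\cdot\OPT$ even for unit-demand bidders.

We lower the ceilings by giving the bidders alternatives. Half of the items are split into \emph{layers}, which are put on sale one after another at random prices. Substitutability ensures that a ceiling computed with some layers on sale remains valid however the other items are priced later. Our key step, the Ceiling Lemma (Lemma~\ref{lem:main}), shows that $O(\log^*m)$ layers suffice. If two successive ceilings of an item are close on a logarithmic scale, a random guess made from the first could have hit the second, so the second can be charged to the optimum. A sequence of ceilings that cannot be charged must therefore decrease at the rate of an iterated logarithm.

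The search below the ceilings follows earlier work. Learning prices from trial auctions on disjoint groups of bidders is from~\cite{Dob16,AS19}. Binary search per item, and its analysis through the execution without one bidder, is from~\cite{AKS21}. Making a constant fraction of the rounds useful, so that their number is paid only once, is the advance of~\cite{RS26}.

\paragraph{Further related work.}
Gross substitutes were introduced by Kelso and Crawford~\cite{KC82}. The two structural conditions on an envelope are the classical characterization of path-independent choice~\cite{Plo73,AM81}. Replacing a choice rule by a substitutable one is related in spirit to the completions of Hatfield and Kominers~\cite{HK15}. Our envelope for budget-additive valuations composes simple rules in sequence, as is done with slot-specific priorities~\cite{KS16}. Repeatedly shrinking a range to its logarithm appears in private learning~\cite{BNS13}. Closer to our use, Bradac, Gupta, Singla and Zuzic~\cite{BGSZ20} combine it with random guessing of scales in the Byzantine secretary problem.

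\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The bidders are $N=[n]$ and the items are $M=[m]$, with $m\ge2$. Logarithms are binary, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value of at most $1$. In asymptotic bounds, $\log\log x$ is read as $1$ when $x<4$.

A \emph{priced item} is a pair $e=(j,x)$ with $j\in M$ and $x\in\{2^k:k\in\mathbb Z\}$. An \emph{offer} is a set of priced items in which each item occurs at most once. For an offer $X$, we write $p(X)$ for its total price and $v(X)$ for the value of its items.

\subsection{XOS Valuations and Envelopes}

Valuations are monotone and satisfy $v(\emptyset)=0$. A valuation is \emph{XOS} if it is a maximum of nonnegative additive functions, called clauses. Submodular valuations, including budget-additive and gross substitutes ones, are XOS. XOS valuations are subadditive~\cite{LLN06}.

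Given an allocation $(O_1,\ldots,O_n)$ to XOS bidders, the clauses attaining the values $v_i(O_i)$ give \emph{supporting prices} $q_j\ge0$. These satisfy $v_i(T)\ge\sum_{j\in T}q_j$ for all $T\subseteq O_i$, with equality for $T=O_i$.

A set $S\subseteq X$ is \emph{demanded from} the offer $X$ if it maximizes $v(S)-p(S)$ over the subsets of $X$.

\begin{definition}\label{def:envelope}
A \textbf{$t$-envelope} of $v$, for $t\ge1$, assigns to each offer $X$ a subset $Z(X)\subseteq X$ such that:
\begin{enumerate}[label=\textnormal{(E\arabic*)}]
\item some set demanded from $X$ is contained in $Z(X)$;
\item if $X\subseteq Y$, then $Z(Y)\cap X\subseteq Z(X)$;
\item if $e\in X\setminus Z(X)$, then $Z(X\setminus\{e\})=Z(X)$;
\item $p(Z(X))\le t\cdot v(Z(X))$.
\end{enumerate}
\end{definition}

For example, keeping every $(j,x)$ with $x\le v(\{j\})$ is an $m$-envelope of any XOS valuation (Proposition~\ref{prop:basic}).

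\paragraph{Queries.}
A value query returns $v_i(S)$. A demand query returns a set demanded from a given offer. An envelope query returns $Z_i(X)$, where $Z_i$ is a fixed $t$-envelope of $v_i$. The envelope is private information, and a bidder may lie about it as she may in any other query.

\subsection{A Fixed-Price Auction}

For a set $S$ of bidders and an offer $Y$, we use the usual sequential auction, with ties broken inside the envelope.

\begin{mdframed}
\underline{$\FPA(S,Y)$}

\smallskip
For each $i\in S$ in increasing order of index: let $A_i$ be a set that $i$ demands from $Z_i(Y)$, sell it to $i$ at price $p(A_i)$, and remove it from $Y$.
\end{mdframed}

By (E1), the set $A_i$ maximizes the utility of $i$ among \emph{all} subsets of the items still available when she arrives.

\section{The High-Level Overview}\label{sec:overview}

Fix an item $j$ and let $i$ be its owner in an optimal allocation. A price for $j$ is useful if no other bidder takes $j$ at that price and $i$ can afford it. A price that is too high for $i$ is also acceptable if the mechanism collects a comparable amount from someone else. So we need not estimate the value of $i$ for $j$. It is enough to locate the price at which the \emph{other} bidders lose interest.

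\paragraph{Part (i) -- ceilings that stay valid.}
The price at which a group loses interest in $j$ depends on the other prices, and the search keeps changing those. We therefore simulate a group on the layers alone. Each bidder \emph{reserves} the layer items in her envelope, and reports the highest price at which $j$ would enter her envelope. In any real auction that includes these layers, she has at least the alternatives that she had in the simulation. By (E2), she does not buy $j$ above the price she reported. Since the groups are random, the ceiling of one group bounds that of another with probability at least $1/2$.

\paragraph{Part (ii) -- ceilings that are cheap.}
Successive groups report ceilings $c^{(1)}_j,c^{(2)}_j,\ldots$, and each sees one more layer than the last. An item placed in layer $g$ is priced at $2^sc_j^{(g)}$, where $s$ has probability about $1/s^2$.

Suppose $j$ is in no layer, and $g<h$. With probability about $1/\log^2(c_j^{(h)}/c_j^{(g)})$, divided by the number of layers, $j$ would instead have been placed in layer $g$ at price exactly $c_j^{(h)}$. By (E2) and (E3), someone would then have reserved it. By (E4), all reservations together cost about $t\cdot\OPT$. So each item has a share $y_j$ of this total with
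\[
c_j^{(h)}\le y_j\cdot\bigl(1+|\log (c_j^{(h)}/c_j^{(g)})|\bigr)^2\qquad\text{for all }g<h.
\]
At most $O(\log^*m)$ terms of such a sequence can be much larger than $y_j$. We discard that many of the largest ceilings and keep the next one.

\paragraph{Part (iii) -- selling the items.}
The items outside the layers now have $O(\log t)$ candidate prices each. A weighted binary search runs for $O(\log\log t)$ rounds on fresh groups, and one random round is implemented. Each bidder belongs to at most one group, which gives truthfulness. The ratio is proportional to the total number of groups, so the terms $\log^*m$ and $\log\log t$ add.

\paragraph{Comparison to earlier mechanisms.}
The mechanisms of~\cite{AS19,AKS21,RS26} start every item with the same price range of width $\mathrm{poly}(m)$, and differ in how they search it. Parts (i) and (ii) are new and change the range itself. Part (iii) plays the role of the cut-calibrated learner of~\cite{RS26}. We use a simpler rule based on multiplicative weights, in the tradition of binary search with errors~\cite{RMKWS80}.

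\section{The Main Mechanism}\label{sec:mech}

Throughout Sections~\ref{sec:mech} and~\ref{sec:analysis}, the bidders are XOS and have $t$-envelopes, and $\OPT$ is the optimal welfare. We begin with an assumption that Section~\ref{sec:final} removes.

\begin{assumption}\label{ass}
The mechanism is given $\psi>0$ with $\max_i v_i(M)\le\psi\le\OPT$.
\end{assumption}

\paragraph{Parameters.}
Let $P$ be the set of powers of two in $(\psi/(2m),\psi]$, and let $p_{\min}=\min P$. Set $L:=\lceil\log m\rceil+1$ and $D:=\log^*L\ge1$. Then $p_{\min}\le\psi/m$ and $\log(\psi/p_{\min})\le L$. We use:
\begin{itemize}
\item $\alpha:=4D$, the number of layers;
\item $\gamma:=32+\lceil\log(\alpha^3t)\rceil$, the number of candidate prices per item;
\item $\beta:=\lceil576\ln\gamma\rceil$, the number of search rounds.
\end{itemize}
Note that $\alpha+\beta=O(\log\log t+\log^*m)$.

\subsection{Computing Ceilings}

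The following simulation takes a set $S$ of bidders and offers $X_1,\ldots,X_k$ on disjoint sets of items, where $k\ge0$. Call an item \emph{free} if it occurs in none of these offers.

\begin{mdframed}
\underline{$\Ceil(S;X_1,\ldots,X_k)$}
\begin{enumerate}
\item Set $R_\ell\leftarrow X_\ell$ for $\ell\in[k]$, and $c_j\leftarrow p_{\min}$ for each free item $j$. Write $R_{\le\ell}$ for $R_1\cup\dots\cup R_\ell$.
\item For each $i\in S$ in increasing order of index:
\begin{enumerate}
\item For each free $j$ and each $x\in P$: if $(j,x)\in Z_i(R_{\le k}\cup\{(j,x)\})$, set $c_j\leftarrow\max\{c_j,x\}$.
\item Compute $W_{i,\ell}:=Z_i(R_{\le\ell})\cap R_\ell$ for all $\ell\in[k]$. Afterwards remove each $W_{i,\ell}$ from $R_\ell$. We say that $i$ \emph{reserves} these items.
\end{enumerate}
\item Return $(c_j)_{j\text{ free}}$.
\end{enumerate}
\end{mdframed}

\begin{lemma}\label{lem:valid}
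Let $c=\Ceil(S;X_1,\ldots,X_k)$, and let $Y$ be any offer containing $X_1\cup\dots\cup X_k$. If $\FPA(S,Y)$ sells a free item $j$ at price $x$, then $x\le c_j$.
\end{lemma}
\begin{proof}
Run the simulation and the auction side by side. Let $Y_i$ be the offer that remains in the auction when $i$ arrives. We claim that $R_{\le k}\subseteq Y_i$ at that moment. This is true initially. If $i$ buys some $e\in R_\ell$, then $e\in Z_i(Y_i)$, so $e\in Z_i(R_{\le\ell})$ by (E2). Thus $i$ also reserves $e$, and the inclusion is preserved.

Now suppose that $i$ buys $(j,x)$. Her utility is nonnegative, so $x\le\psi$. If $x\le p_{\min}$, we are done. Otherwise $x\in P$. Since $R_{\le k}\cup\{(j,x)\}\subseteq Y_i$, (E2) shows that the test in Step~2(a) succeeds, and hence $c_j\ge x$.
\end{proof}

\subsection{Searching Below a Ceiling}\label{sec:search}

Each item outside the layers runs its own copy of the following rule. Let $\varepsilon:=1/24$. The rule keeps weights $w(0),\ldots,w(\gamma-1)$, initially all $1$, with sum $W$. In each round it chooses the smallest \emph{level} $b\in[\gamma]$ such that $w(0)+\dots+w(b-1)\ge\varepsilon W$. The item is then offered at its $b$-th candidate price.
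\begin{itemize}
\item If the item is sold and $b<\gamma$, the round is a \emph{hit}. Set $w(a)\leftarrow0$ for all $a\le b-1$.
\item Otherwise, multiply $w(a)$ by $1+\varepsilon$ for all $a\le b-2$.
\end{itemize}
After $\beta$ rounds, let $H$ be the highest level of a hit, with $H=0$ if there is none. A round \emph{overshoots} if its level exceeds $H+1$.

\begin{lemma}\label{lem:search}
For every sequence of outcomes, at most $\beta/6$ rounds are hits or overshoot.
\end{lemma}
\begin{proof}
Let there be $n_1$ hits and $n_2$ overshooting rounds. A hit multiplies $W$ by at most $1-\varepsilon\le(1+\varepsilon)^{-1}$. By the minimality of $b$, any other round multiplies $W$ by at most $1+\varepsilon^2$. The weight $w(H)$ is never set to zero, and every overshooting round multiplies it by $1+\varepsilon$. Therefore
\[
(1+\varepsilon)^{n_2}\le\gamma\,(1+\varepsilon^2)^\beta(1+\varepsilon)^{-n_1}.
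\]
Using $\ln(1+\varepsilon)\ge\varepsilon/2$, we get $n_1+n_2\le48\ln\gamma+\beta/12\le\beta/6$.
\end{proof}

\subsection{Formal Description of the Mechanism}

\begin{mdframed}
\underline{$\Mech(N,M,\psi)$}
\begin{enumerate}
\item Each bidder is independently \emph{idle} with probability $1/2$. Otherwise she joins a uniformly random one of the groups $N_1,\ldots,N_\alpha,N'_1,\ldots,N'_\beta$.
\item Each item $j$ is independently a \emph{search item} with probability $1/2$. Otherwise it joins a uniformly random layer in $[\alpha]$. It also draws an independent integer offset $s_j$, with $\Pr[s_j=s]=\frac1{4(1+|s|)^2}$ for $1\le|s|\le L$ and the remaining probability on $s=0$.
\item For iterations $g=1,\ldots,\alpha$, let
\[
c^{(g)}:=\Ceil(N_g;X_1,\ldots,X_{g-1}),\qquad X_g:=\{(j,2^{s_j}c_j^{(g)}):j\text{ is in layer }g\}.
\]
\item For each search item $j$, let $u_j$ be the $(D+1)$-st largest of $c_j^{(1)},\ldots,c_j^{(\alpha)}$, counted with multiplicity. Its candidate prices are $\pi_j(b):=2^{b+1-\gamma}u_j$ for $b\in[\gamma]$.
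\item For rounds $r=1,\ldots,\beta$: let $b_j$ be the level chosen by the search rule of $j$, and let
\[
Y_r:=X_1\cup\dots\cup X_\alpha\cup\{(j,\pi_j(b_j)):j\text{ is a search item}\}.
\]
Simulate $\FPA(N'_r,Y_r)$ and update the search rules.
\item Implement the allocation and payments of a uniformly random round $r^\star\in[\beta]$.
\end{enumerate}
\end{mdframed}

Every iteration and every round starts with a fresh copy of its offers. The probability left for $s=0$ in Step~2 exceeds $2/3$, so $\Pr[s_j=s]\ge\frac1{4(1+|s|)^2}$ for all $|s|\le L$.

\begin{theorem}\label{thm:main}
For XOS bidders with $t$-envelopes, $\Mech$ is universally truthful. It runs in polynomial time with at most $n$ demand queries and polynomially many envelope queries. Under Assumption~\ref{ass}, its expected welfare is at least $\OPT/(80(\alpha+\beta))$.
\end{theorem}

For truthfulness, fix all coins, including $r^\star$. Bidders outside $N'_{r^\star}$ receive nothing and pay nothing. A bidder in $N'_{r^\star}$ is approached once, and the offer that she faces is determined before she answers any query. Whatever she answers, she buys a subset of that offer at its posted prices. By (E1), honest answers give her a best such subset. This argument does not use Assumption~\ref{ass}.

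A bidder in some $N_g$ answers $O(mL+\alpha)$ envelope queries. A bidder in some $N'_r$ answers one envelope query and one demand query. It remains to bound the welfare.

\section{The Analysis of the Main Mechanism}\label{sec:analysis}

\paragraph{Notation.}
We use $i$ for bidders, $j$ for items, $g,h$ for iterations and $r$ for rounds. Let $F$ be the set of search items. We assume that each bidder breaks ties in demand queries in a fixed way. The top candidate price of $j\in F$ is $\pi_j(\gamma)=2u_j$.

\begin{mdframed}
\begin{lemma}[\textbf{Ceiling Lemma}]\label{lem:main}
Under Assumption~\ref{ass}, the numbers $u_j$ have two properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Cheap:} $\E\bigl[\sum_{j\in F}u_j\bigr]\le2^{24}\alpha^3t\cdot\OPT$.
\item \textbf{Safe:} for every bidder $i$, item $j$ and round $r$,
\[
\Pr[\,j\text{ is sold at price }2u_j\text{ in round }r\mid i\text{ is idle},\ j\in F\,]\le2/3.
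\]
\end{enumerate}
\end{lemma}
\end{mdframed}

\subsection{Proof of Lemma~\ref{lem:main} -- Ceiling Lemma}

We prove part (i) in three steps. We bound the cost of all reservations, charge pairs of ceilings to reservations, and show that few ceilings escape the charge. Part (ii) comes last.

Define $\res_j$ as follows. If $j$ is in a layer and is reserved in at least one iteration, then $\res_j$ is its price in that layer. Otherwise $\res_j=0$.

\begin{claim}\label{clm:res}
In every execution, $\sum_j\res_j\le\alpha^2t\cdot\OPT$.
\end{claim}
\begin{proof}
A reserved set $W=W_{i,\ell}$ is contained in $Z_i(R_{\le\ell})$, so $Z_i(W)=W$ by (E2). Then $p(W)\le t\cdot v_i(W)$ by (E4). For a fixed iteration and a fixed layer, different bidders reserve disjoint sets, so these sets cost at most $t\cdot\OPT$ together. There are at most $\alpha^2$ pairs of an iteration and a layer.
\end{proof}

Fix an item $j$. Let $\omega_j$ denote all the random choices in Steps~1 and~2 except those of $j$. Given $\omega_j$, the \emph{base execution} of Step~3 is the one in which $j$ is a search item. It does not depend on $s_j$. Let $c_1,\ldots,c_\alpha\in P$ be the ceilings of $j$ in this execution, and define
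\begin{equation}\label{eq:y}
y_j:=\max\Bigl\{p_{\min},\ \max_{g<h}\frac{c_h}{(1+|\log(c_h/c_g)|)^2}\Bigr\}.
\end{equation}
This is a function of $\omega_j$.

\begin{claim}\label{clm:charge}
We have $y_j\le p_{\min}+8\alpha\cdot\E[\res_j\mid\omega_j]$.
\end{claim}
\begin{proof}
We may assume that $y_j>p_{\min}$. Let $g<h$ attain the maximum in~\eqref{eq:y}, so that $c_h>p_{\min}$. The number $s:=\log(c_h/c_g)$ is an integer with $|s|\le L$. Consider the \emph{modified execution}, which has the same $\omega_j$, but in which $j$ joins layer $g$ and $s_j=s$. Given $\omega_j$, it has probability at least $1/(8\alpha(1+|s|)^2)$. It therefore suffices to show that $\res_j=c_h$ in the modified execution.

The calls to $\Ceil$ in iterations $1,\ldots,g$ do not involve layer $g$, so they are the same in both executions. Hence the modified $X_g$ is the base $X_g$ together with $e:=(j,c_h)$.

Suppose that $e$ is never reserved. Then, in each iteration after $g$, every bidder $i$ finds $e$ in $R_g$ and has $e\notin Z_i(R_{\le g})$. Every offer containing $e$ on which she is queried is a superset of $R_{\le g}$. By (E2) she rejects $e$ from that offer too, and by (E3) her answer is the same as it would be without $e$. By induction over the iterations and the bidders, the two executions have the same reservations. They also have the same ceilings and layer prices for all items other than $j$.

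Since $c_h>p_{\min}$, in the base execution some $i\in N_h$ has $e\in Z_i(R_{\le h-1}\cup\{e\})$. As $g\le h-1$, (E2) gives $e\in Z_i(R_{\le g}\cup\{e\})$. But $R_{\le g}\cup\{e\}$ is exactly what remains of the first $g$ layers when $i$ arrives in the modified execution. So she reserves $e$, a contradiction.
\end{proof}

\begin{claim}\label{clm:tower}
At most $D$ indices $g$ satisfy $c_g>2^{20}y_j$.
\end{claim}
\begin{proof}
Let $z_g:=\frac14\log(c_g/y_j)$. Then $z_g\le L$, because $y_j\ge p_{\min}$. The indices in question are those with $z_g>5$. Take two of them, $g<h$, and let $z:=\max\{z_g,z_h\}$. By~\eqref{eq:y},
\[
2^{4z_h}\le(1+4|z_g-z_h|)^2\le(1+4z)^2\le z^4,
\]
where the last step uses $z>5$. Thus $z_h\le\log z<z$. This forces $z=z_g$, and so $z_h\le\log z_g$.

If there are $k\ge1$ such indices, it follows that applying $\log$ to $L$ a total of $k-1$ times leaves a value above $5$. Hence $k-1<\log^*L=D$.
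\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(i) By Claim~\ref{clm:tower}, $u_j\le2^{20}y_j$ whenever $j\in F$. By Claims~\ref{clm:res} and~\ref{clm:charge},
\[
\sum_j\E[y_j]\le m\,p_{\min}+8\alpha^3t\cdot\OPT\le 2^4\alpha^3t\cdot\OPT,
\]
since $m\,p_{\min}\le\psi\le\OPT$.

(ii) Condition on $i$ being idle and on all the choices in Step~2, with $j\in F$. For $g\in[\alpha]$, let $\tilde c_g$ be the value that $\Ceil(N'_r;X_1,\ldots,X_{g-1})$ would return for $j$. The mechanism does not compute this value.

Condition further on $N_1,\ldots,N_{g-1}$, which fixes $X_1,\ldots,X_{g-1}$. The pair $(N_g,N'_r)$ then has the same distribution as $(N'_r,N_g)$. The numbers $c_j^{(g)}$ and $\tilde c_g$ are obtained by applying the same function to $N_g$ and to $N'_r$. So $c_j^{(g)}\ge\tilde c_g$ with probability at least $1/2$.

Let $Q$ count the indices $g$ with $c_j^{(g)}\ge\tilde c_g$. Then $Q\le4D$ and $\E[Q]\ge2D$. Hence $2D\le D+3D\Pr[Q>D]$, that is, $\Pr[Q>D]\ge1/3$.

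At most $D$ indices have $c_j^{(g)}>u_j$. So if $Q>D$, some $g$ satisfies $\tilde c_g\le c_j^{(g)}\le u_j$. The offer $Y_r$ contains $X_1\cup\dots\cup X_{g-1}$, and Lemma~\ref{lem:valid} shows that round $r$ does not sell $j$ at a price above $u_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} -- Approximation Ratio}

Fix an optimal allocation $(O_1,\ldots,O_n)$ with supporting prices $q_j$. Let $U_i$ be the utility of bidder $i$ in the round in which she takes part, and $U_i=0$ if there is none. Let $\Rev_j$ be the total amount paid for $j$ over all $\beta$ rounds, and let $\Rev=\sum_j\Rev_j$. The welfare of the $\beta$ rounds adds up to $\sum_iU_i+\Rev$.

For $j\in F$, let $H_j$ be the highest level of a hit for $j$, and set $\bar p_j:=\pi_j(H_j+1)$. For $j\notin F$, set $\bar p_j:=0$. Finally, let $\eta:=1/(2(\alpha+\beta))$, which is the probability that a bidder joins a given group.

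\begin{lemma}\label{lem:utility}
For every bidder $i$,
\[
\E[U_i]\ge\eta\beta\Bigl(\frac{v_i(O_i)}{12}-2\sum_{j\in O_i}\E[\bar p_j]\Bigr).
\]
\end{lemma}
\begin{proof}
Fix all random choices except the group of $i$, and consider the execution in which $i$ is idle. In this execution, let $T_r$ be the set of items in $O_i\cap F$ that are unsold in round $r$ and for which round $r$ does not overshoot. Each $j\in T_r$ has price at most $\bar p_j$ in round $r$.

If $i$ joins $N'_r$ instead, nothing changes before she arrives. She therefore finds all of $T_r$ available at the same prices. Her utility is at least $\sum_{j\in T_r}q_j-\sum_{j\in O_i}\bar p_j$, where $T_r$ and $\bar p_j$ still refer to the execution in which she is idle. Averaging,
\begin{equation}\label{eq:util}
\E[U_i]\ge\eta\sum_{j\in O_i}\E\Bigl[q_j\cdot|\{r:j\in T_r\}|-\beta\,\bar p_j\ \Big|\ i\text{ is idle}\Bigr].
\end{equation}

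An item $j\in O_i\cap F$ belongs to $T_r$ unless round $r$ is a hit, overshoots, or sells $j$ at the top price. Lemma~\ref{lem:search} bounds the number of rounds of the first two kinds by $\beta/6$. Lemma~\ref{lem:main}(ii) bounds the expected number of the third kind by $2\beta/3$. Since $j\in F$ with probability $1/2$,
\[
\E\bigl[|\{r:j\in T_r\}|\ \big|\ i\text{ is idle}\bigr]\ge\frac12\Bigl(\beta-\frac\beta6-\frac{2\beta}3\Bigr)=\frac\beta{12}.
\]
Also $\E[\bar p_j\mid i\text{ is idle}]\le2\,\E[\bar p_j]$, because $\bar p_j\ge0$ and $i$ is idle with probability $1/2$. Substituting both bounds in~\eqref{eq:util} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} -- Approximation Ratio]
Let $j\in F$. If $H_j\ge1$, then $j$ was sold at price $\bar p_j/2$ in some round. Otherwise $\bar p_j=\pi_j(1)=2^{2-\gamma}u_j$. By Lemma~\ref{lem:main}(i) and the choice of $\gamma$,
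\[
\sum_j\E[\bar p_j]\le2\,\E[\Rev]+2^{26-\gamma}\alpha^3t\cdot\OPT\le2\,\E[\Rev]+\frac{\OPT}{64}.
\]
The bundles $O_i$ are disjoint, so summing Lemma~\ref{lem:utility} over the bidders gives
\[
\sum_i\E[U_i]\ge\eta\beta\Bigl(\frac{\OPT}{12}-\frac{\OPT}{32}-4\,\E[\Rev]\Bigr)\ge\frac{\eta\beta}{20}\cdot\OPT-2\,\E[\Rev],
\]
where we used $\eta\beta\le1/2$. Utilities are nonnegative, so $\E[\sum_iU_i+\Rev]\ge\eta\beta\cdot\OPT/40$. The mechanism implements a uniformly random round, and its expected welfare is therefore at least $\eta\cdot\OPT/40=\OPT/(80(\alpha+\beta))$.
\end{proof}

\section{Removing the Extra Assumption}\label{sec:final}

We obtain $\psi$ by the standard combination of sampling and a second-price auction~\cite{DNS06,AS19,AKS21}.

\begin{mdframed}
\underline{$\Final(N,M)$}
\begin{enumerate}
\item With probability $1/2$, sell $M$ as a single bundle in a second-price auction and stop.
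\item Otherwise, put each bidder in $N_{\mathrm{stat}}$ independently with probability $1/2$. Let $\psi$ be the largest value $v_i(M)$ with $i\in N_{\mathrm{stat}}$, and $\psi=0$ if this set is empty.
\item If $\psi>0$, run $\Mech(N\setminus N_{\mathrm{stat}},M,\psi)$. Otherwise allocate nothing.
\end{enumerate}
\end{mdframed}

\begin{theorem}\label{thm:final}
For XOS bidders with $t$-envelopes, where $t$ is known, $\Final$ is universally truthful and has approximation ratio $O(\log\log t+\log^*m)$ in expectation. It runs in polynomial time with at most $n$ demand queries, at most $n$ value queries, and polynomially many envelope queries.
\end{theorem}
\begin{proof}
The second-price auction is truthful, and bidders in $N_{\mathrm{stat}}$ never receive or pay anything. Truthfulness and the query bounds thus follow from Theorem~\ref{thm:main}.

Let $\Gamma:=80(\alpha+\beta)$, and let $i^\star$ attain $V:=\max_iv_i(M)$. We may assume that $V>0$. The second-price auction has welfare $V$.

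In the other branch, $i^\star\in N_{\mathrm{stat}}$ with probability $1/2$, and then $\psi=V$. Conditioned on this event, the optimum $\OPT'$ of the remaining bidders has expectation at least $(\OPT-V)/2$. Given $N_{\mathrm{stat}}$, Step~3 has expected welfare at least $(\OPT'-V)/\Gamma$. Indeed, Assumption~\ref{ass} holds if $\OPT'\ge V$, and the bound is negative otherwise. In total, the expected welfare is at least
\[
\frac V2+\frac14\cdot\frac{\OPT-3V}{2\Gamma}\ge\frac{\OPT}{8\Gamma}.\qedhere
\]
\end{proof}

\section{Constructing Envelopes}\label{sec:envelopes}

Call a rule $X\mapsto Z(X)\subseteq X$ \emph{substitutable} if it satisfies (E2) and (E3). In terms of the rejected set $\bar Z(X):=X\setminus Z(X)$, condition (E2) says that $\bar Z$ is monotone under inclusion. Condition (E3) says that $\bar Z(X\setminus\{e\})=\bar Z(X)\setminus\{e\}$ whenever $e\in\bar Z(X)$.

Both conditions are preserved by intersecting and by composing the maps $\bar Z$. They are also preserved by restricting attention to a fixed set $\mathcal F$ of priced items. So the following operations turn substitutable rules into substitutable rules:
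\begin{itemize}
\item taking the union of any family of rules;
\item applying a second rule to what a first rule rejects, and accepting what either accepts;
\item passing from $Z$ to $X\mapsto Z(X\cap\mathcal F)$.
\end{itemize}

\subsection{Basic Constructions}

Recall that $v$ is \emph{gross substitutes} if, whenever $S$ is demanded and some prices rise, some demanded set at the new prices contains all items of $S$ whose prices did not change. Here prices are arbitrary nonnegative reals. For such $v$, the greedy algorithm finds a demanded set with polynomially many value queries (see~\cite{PL17}).

\begin{proposition}\label{prop:basic}
The following valuations have envelopes.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $v$ be XOS with $\sum_{j\in S}v(\{j\})\le t\cdot v(S)$ for all $S$. Then the \emph{singleton rule} $Z(X)=\{(j,x)\in X:x\le v(\{j\})\}$ is a $t$-envelope. One can always take $t=m$, and one can take $t=k$ if $v$ has $k$ clauses.
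\item A gross substitutes valuation has a $1$-envelope that is computable in polynomial time from value queries.
\item If $Z^1,\ldots,Z^k$ are $t$-envelopes of $v^1,\ldots,v^k$, then their union is a $kt$-envelope of $\max_\ell v^\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Only (E1) needs an argument. In a demanded set, the price of each item $j$ is at most its marginal value, which is at most $v(\{j\})$ by subadditivity. The bound $t=m$ follows from monotonicity. For $k$ clauses, bound $v(\{j\})$ by the sum of the clauses at $j$.

(b) Let $Z(X)$ be the demanded set that minimizes $\sum2^j$ over its items $j$. Then (E1), (E3) and (E4) are immediate. For all sufficiently small $\delta>0$, this is the unique demanded set after $\delta2^j$ is added to the price of each item $j$. It can be found greedily by treating $\delta$ symbolically.

For (E2), let $X\subseteq Y$, and regard items outside an offer as priced above $v(M)$. Passing from $Y$ to $X$ then amounts to raising prices. So the unique demanded set $Z(X)$ contains $Z(Y)\cap X$.

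(c) Let $v=\max_\ell v^\ell$, and let $Z$ be the union, which is substitutable. Choose $\ell$ for which the best utility of $v^\ell$ on $X$ is largest. A set demanded by $v^\ell$ is then demanded by $v$, which gives (E1). Finally, $p(Z(X))\le\sum_\ell t\cdot v^\ell(Z^\ell(X))\le kt\cdot v(Z(X))$.
\end{proof}

\subsection{Budget-Additive and Concave Valuations}

We say that $v$ is \emph{concave in each of $d$ categories} if
\[
v(S)=f\bigl(a(S\cap M_1),\ldots,a(S\cap M_d)\bigr).
\]
Here $M_1,\ldots,M_d$ partition $M$, the function $a$ is nonnegative and additive, and $f:\mathbb R_+^d\to\mathbb R_+$ is nondecreasing and concave in each coordinate, with $f(0)=0$. The partition, $a$ and $f$ may all differ between bidders. Budget-additive valuations are the case $d=1$, $f(y)=\min\{B,y\}$.

\begin{proposition}\label{prop:concave}
An XOS valuation that is concave in each of $d$ categories has a $24d$-envelope. It is computable in polynomial time from the partition, $a$, and evaluations of $f$.
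\end{proposition}

Demand for these valuations is a knapsack problem, and optimal knapsack solutions do not form a substitutable rule. We get around this by using that all prices are powers of two.

The \emph{rate} of a priced item $(j,x)$ is $a_j/x$. Order each offer by decreasing rate, with ties broken by item index. For an integer $k$, the rule $K_k$ runs in steps $\ell=k,k-1,\ldots$. Step $\ell$ considers the items of price at most $2^\ell$ that have not yet been accepted. It accepts them in order until their total price is at least $2^{\ell+1}$ or none is left.

A step accepts an item that it considers exactly when the considered items before it cost less than $2^{\ell+1}$. So each step is substitutable. Only finitely many steps act on any offer, and hence $K_k$ is substitutable. Step $\ell$ spends less than $3\cdot2^\ell$, so
\begin{equation}\label{eq:cost}
p(K_k(X))\le6\cdot2^k.
\end{equation}

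\begin{claim}\label{clm:exchange}
If $S\subseteq X$ and $p(S)<2^{k+1}$, then some $S'\subseteq K_k(X)$ has $p(S')=p(S)$ and $a(S')\ge a(S)$.
\end{claim}
\begin{proof}
We modify $S$ step by step, keeping its price fixed and never decreasing $a(S)$. The invariant is that before step $\ell$, the part $U$ of $S$ that has not been accepted costs less than $2^{\ell+1}$. In particular, each item of $U$ costs at most $2^\ell$ and is considered in step $\ell$.

Let $C$ be the set accepted in step $\ell$. If $p(U\setminus C)<2^\ell$, the invariant holds for the next step. Otherwise some considered item was rejected, so $p(C)\ge2^{\ell+1}$. Also $p(C\cap S)=p(C\cap U)<2^\ell$. Thus both $U\setminus C$ and $C\setminus S$ cost at least $2^\ell$.

Each of these two sets has a subset of price exactly $2^\ell$. To see this, add its items in order of decreasing price. The running total and $2^\ell$ are both multiples of the next price, so the total cannot skip over $2^\ell$. Exchange the two subsets. Rates in $C$ are at least those in $U\setminus C$, so $a(S)$ does not decrease. The unaccepted part of $S$ now costs less than $2^\ell$.

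Once $2^{\ell+1}$ is at most the smallest price in $X$, the invariant says that $U$ is empty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
For $c\in[d]$, let $f_c(y)$ be the value of $f$ with $y$ in coordinate $c$ and zeros elsewhere. By concavity, $f_c(y)/y$ is nonincreasing. Let $\mathcal F_{c,k}$ be the set of priced items from $M_c$ whose rate $\rho$ satisfies $f_c(\rho\,2^k)\ge2^k$. Define
\[
Z(X):=\bigcup_{c\in[d]}\ \bigcup_{k\in\mathbb Z}K_k(X\cap\mathcal F_{c,k}).
\]
This rule is substitutable by the closure properties above. If $2^k$ is below every price in $X$, then $K_k$ accepts nothing. If $2^k\ge p(X)$, it accepts its whole input, and $\mathcal F_{c,k}$ shrinks as $k$ grows. So only polynomially many values of $k$ are needed to compute $Z(X)$.

\emph{Condition (E1).} Let $S$ be demanded from $X$, and suppose its part $S_c$ in $M_c$ is nonempty. Put $A:=a(S_c)$ and $\Delta:=v(S)-v(S\setminus S_c)$. Optimality of $S$ and subadditivity give
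\[
0<p(S_c)\le\Delta\le f_c(A).
\]
By concavity in coordinate $c$, removing one $(j,x)\in S_c$ from $S$ loses value at most $(a_j/A)\Delta$. This loss is at least $x$, so the rate $\rho$ of the item satisfies $\rho f_c(A)/A\ge1$.

Let $k:=\lfloor\log p(S_c)\rfloor$. If $\rho\,2^k\ge A$, then $f_c(\rho\,2^k)\ge f_c(A)\ge2^k$. Otherwise $f_c(\rho\,2^k)\ge\rho\,2^kf_c(A)/A\ge2^k$. Hence $S_c\subseteq\mathcal F_{c,k}$. Claim~\ref{clm:exchange} gives a subset of $K_k(X\cap\mathcal F_{c,k})$ with the same price as $S_c$ and at least the same weight. Making this replacement in every category yields a demanded set inside $Z(X)$.

\emph{Condition (E4).} Fix $c$, and suppose the part of $Z(X)$ in $M_c$ costs $24y>0$. By~\eqref{eq:cost}, the rules $K_k$ with $2^k\le y$ account for a price of at most $12y$. Let $T$ be the rest of this part, so that $p(T)\ge12y$, and let $\rho$ be the lowest rate in $T$.

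The item of rate $\rho$ lies in $\mathcal F_{c,k}$ for some $k$ with $2^k>y$, and therefore $f_c(\rho y)\ge y$. Since $a(T)\ge\rho\,p(T)\ge\rho y$, we get $v(Z(X))\ge f_c(a(T))\ge y$. So each category contributes at most $24\,v(Z(X))$ to $p(Z(X))$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:classes}
There are universally truthful polynomial-time mechanisms with the following approximation ratios in expectation. In each case the bound $k$ or $d$ is public, and the valuations are private.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $O(\log\log k+\log^*m)$, if each valuation is given as a maximum of at most $k$ pieces, where each piece is an explicit budget-additive valuation or a gross substitutes valuation with a value oracle. No demand oracle is needed. In particular, the ratio is $O(\log^*m)$ for budget-additive bidders.
\item $O(\log\log d+\log^*m)$, for XOS valuations that are concave in each of $d$ categories, given demand queries and the access in Proposition~\ref{prop:concave}.
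\item $O(\log\log\min\{k,m\})$, for XOS valuations with at most $k$ clauses, given only value and demand queries.
\end{enumerate}
\end{corollary}
\begin{proof}
Whenever one of our envelopes would have $t>m$, we use the singleton rule instead. Part (b) then follows from Theorem~\ref{thm:final} and Proposition~\ref{prop:concave}.

For (a), Propositions~\ref{prop:basic} and~\ref{prop:concave} give efficient $24k$-envelopes. To answer a demand query, we answer it for each piece and keep the best result. Gross substitutes pieces are handled greedily. For a budget-additive piece we use the special form of the prices, as do~\cite{Dob16,AS19}. All prices are powers of two between $2^{-\max\{L,\gamma\}}p_{\min}$ and $2^{L+1}\psi$, so they are polynomially bounded integer multiples of a common unit. Dynamic programming finds the largest weight $a(S)$ for each possible total price, and hence a demanded set.

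For (c), use the singleton rule with $t=\min\{k,m\}$, and run the mechanism with $D=1$. Every ceiling of $j$ is now at most $p_{\min}+\max_iv_i(\{j\})$. Giving each item to a bidder who attains this maximum shows that $\sum_j\max_iv_i(\{j\})\le t\cdot\OPT$. So Lemma~\ref{lem:main}(i) holds directly. The rest of the analysis is valid for any $D\ge1$, and now $\alpha+\beta=O(\log\log t)$.
\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec:conc}

We gave a universally truthful $O(\log\log t+\log^*m)$-approximation for XOS bidders with $t$-envelopes. Thus, given envelope queries, the doubly logarithmic cost of learning prices need only be paid on the distance from substitutability. The number of items contributes only an additive $\log^*m$.

We prove no lower bounds, and we leave two questions. The first is whether the term $\log^*m$ can be removed, which would give a constant ratio for budget-additive bidders. The second is whether envelope queries can always be replaced by value and demand queries. A test case is a maximum of two gross substitutes valuations whose pieces cannot be queried separately.

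\end{document}
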